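# Sparse Data among Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression when an unknown subset of the $d$ covariates lies near a compact connected manifold of dimension $m$. The other covariates are independent of these and of the response, and are otherwise arbitrary. We assume fixed bounds on the geometry, the density and the total covariate noise. For a regression function of smoothness $s$ on a sufficiently smooth manifold, the minimax risk is of order $n^{-2s/(2s+m)}+\sigma^{2\min(s,1)}+(\log d)/n$, capped at one, where $\sigma^2$ bounds the covariate noise in any single direction. The number of relevant variables does not appear and may exceed $n$. The rate is attained in $d^{m+1}\mathrm{poly}(n)$ operations by thresholding cumulants.

If independence is dropped and the relevant covariates lie in any set with covering numbers $O(\epsilon^{-m})$, the minimax rate for $s\le1$ and $\log d\le n\le d$ is $\{(\log d)/n\}^{2s/(2s+m)}$. In the statistical query model, a cost of order $d^m$ is unavoidable, and without independence no exponent depending only on $m$ suffices.

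AMS (2000) *subject classification.* Primary 62G08, 62C20; secondary 62H20, 62H25.

*Keywords and phrases.* Sparsity, nonparametric regression, manifold, irrelevant variables, cumulants, minimax rate.

## 1 Introduction

Stone (1982) showed that a regression function of $d$ variables and smoothness $s$ cannot in general be estimated with squared error of smaller order than $n^{-2s/(2s+d)}$. Bickel and Yan (2008) asked why prediction nevertheless succeeds when $d$ is in the thousands. They gave two reasons. Many variables are irrelevant, being independent of the response and of the useful variables. The useful variables, in turn, are "sparse data": they lie near a manifold of low dimension $m$.

They also noticed that the first feature obstructs the use of the second. Independent variables raise the dimension of the data, so the manifold is invisible until they are gone. They left open how to remove them, and at what cost.

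Each feature is by now well understood alone. Adaptation to an unknown manifold was established by Bickel and Li (2007) and developed by Kpotufe (2009), Aswani, Bickel and Tomlin (2011) and Liao, Maggioni and Vigogna (2021), among others. Selection of $k$ relevant variables was studied by Bertin and Lecué (2008), Comminges and Dalalyan (2012) and Yang and Tokdar (2015).

The evident way to join the two theories is to run a manifold estimator on every set of $k$ variables and validate. This adds $k(\log d)/n$ to the risk and takes $\binom dk$ fits. But the manifold matters most when $k$ is large, and then both costs are prohibitive. We show that both can be avoided, provided the geometry of the manifold stays bounded as $k$ grows.

Table 1. Squared error rates with noiseless covariates

| Structure used | Rate | Source |
|---|---|---|
| $k$ relevant variables | $n^{-2s/(2s+k)}+k\log(d/k)/n$ | Yang and Tokdar (2015) |
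| Manifold, $d$ fixed | $n^{-2s/(2s+m)}$ | Bickel and Li (2007) |
| Both, by subset search | $n^{-2s/(2s+m)}+k(\log d)/n$ | validation |
| Both, with independence | $n^{-2s/(2s+m)}+(\log d)/n$ | Theorem 4.2 |
| Covering dimension $m$, no independence, $s\le1$, $d\ge n$ | $\{(\log d)/n\}^{2s/(2s+m)}$ | Theorem 4.3 |

The reason is geometric. A connected manifold of dimension $m$ cannot carry $m+1$ independent nonconstant Lipschitz functions. So the relevant variables, however numerous, form at most $m$ independent groups. We show that enough of each group can be found from a multiple of $\log d$ unlabeled observations. The responses are then needed only to choose $m$ groups.

Section 2 gives the model and Section 3 the procedure. The theorems and their proofs are in Section 4.

## 2 Irrelevant Variables and Sparse Data

Let $\mathbb M$ be either $[0,1]^m$ or a compact connected smooth Riemannian manifold of dimension $m\ge1$ without boundary. Write $\rho$ for its distance. Hölder norms are taken in a fixed finite atlas, and vectors are always measured in the Euclidean norm $|\cdot|$. Fix $s>0$, $A\ge1$ and $\beta>1$ with $\beta\ge s$.

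We observe i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$. For $0\le\sigma\le1$, let $\mathcal P_\sigma$ be the class of models with a set $S\subset\{1,\dots,d\}$ and an unobserved $U\in\mathbb M$ such that

$$X_S=T(U)+\xi,\qquad Y=g(U)+e, \tag{2.1}$$

and the following hold.

a) $U$ has a density between $1/A$ and $A$ with respect to normalized volume.

b) $T:\mathbb M\to\mathbb R^S$ has $C^\beta$ norm at most $A$, and $\rho(u,u')/A\le|T(u)-T(u')|\le A\rho(u,u')$.

c) $\mathbb E|\xi|^4\le A^4$, and $\mathbb E(a^T\xi)^2\le\sigma^2$ for every unit vector $a$.

d) $|g|\le1$, $g$ has $C^s$ norm at most $A$, and $\mathbb E(\exp(te)\mid U,X)\le \exp(t^2/2)$ for all real $t$.

e) $X_{S^c}$ is independent of $(U,X_S,Y)$.

There is no restriction on $|S|$ or on the law of $X_{S^c}$. In particular, the irrelevant variables may lie on manifolds of their own. The noise $\xi$ may depend on $U$. Condition d) covers standard Gaussian errors and responses with values $\pm1$.

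The risk of a predictor $f$ is

$$R(f)=\mathbb E\{f(X)-g(U)\}^2 .$$

This is its excess prediction error over an oracle who sees $U$. It equals $\mathbb E\{f(X)-\mathbb E(Y|X)\}^2$ when $\sigma=0$, and bounds that quantity in general.

Two cases of c) are worth noting. The first is $|\xi|\le\sigma$, which is the sparse data model of Bickel and Yan. The second is a nonlinear factor model with $k=|S|$,

$$X_j=k^{-1/2}\{t_j(U)+\epsilon_j\},\qquad j\in S. \tag{2.2}$$

Here the $\epsilon_j$ are centered and uncorrelated, with unit variance and bounded fourth moments. Every relevant variable may then contain as much noise as signal, and yet $\sigma^2=1/k$.

Linear factor models for prediction are treated by Bair, Hastie, Paul and Tibshirani (2006) and Fan and Gu (2024). Wu and Maggioni (2026) give a polynomial time estimator when the whole covariate vector fills a tube around a manifold. In our model the whole vector need not be near any low dimensional set.

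## 3 Cumulant Thresholding

Given real random variables $W_j$, put $F_B(t)=\mathbb P(W_j\le t_j,\ j\in B)$. The joint cumulant of the indicators $1(W_j\le t_j)$, $j\in J$, is

$$\kappa_J(t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}F_B(t),$$

where $\pi$ runs over the partitions of $J$. This is the interaction function of Streitberg (1990). It vanishes if $J$ splits into two nonempty independent groups, and

$$F_J=\sum_\pi\prod_{B\in\pi}\kappa_B. \tag{3.1}$$

Let $\hat\kappa_J$ be its empirical version from $n$ observations. Kiefer (1961) proved that $\mathbb P(\sqrt n\|\hat F_B-F_B\|_\infty>x)\le C\exp(-x^2)$ for every law, with $C$ depending only on $|B|$. By a union bound, there is a constant $C_m$ such that, for any family of at most $d$ variables,

$$\max_{|J|\le m+1}\|\hat\kappa_J-\kappa_J\|_\infty\le\lambda\equiv C_m\sqrt{\log(nd)/n} \tag{3.2}$$

with probability at least $1-1/n$.

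For convenience, the sample has size $5n$ from now on and is divided into five equal parts.

1. Using part one, join $j$ and $l$ if $\|\hat\kappa_{\{j,l\}}\|_\infty>\lambda$ for the variables $X_j,X_l$. Call the connected components *blocks*. Let $\hat\Sigma$ be the empirical covariance matrix of part one. For each block $B$, let $W_B=a_B^TX_B$, where $a_B$ is a leading unit eigenvector of the submatrix $\hat\Sigma_B$.

2. Using part two, compute the cumulants of the variables $W_B$. Join every collection $J$ of between $2$ and $m+1$ blocks for which $\|\hat\kappa_J\|_\infty>\lambda$. Call the resulting connected components, viewed as sets of covariates, *clusters*.

3. For each union $S'$ of at most $m$ clusters and each $D\le n$, let $Z$ be the projection of $X_{S'}$ on the $D$ leading eigenvectors of $\hat\Sigma_{S'}$, or on its range if the rank is smaller. Let $Z_1,\dots,Z_N$ be the projections of the first $N=\lceil n^{m/(2s+m)}\rceil$ points of part three.

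4. Cell $i$ consists of the points whose nearest center is $Z_i$ and which lie within distance one of it. Using part four, fit a polynomial in $Z$ of degree less than $s$ on each cell by least squares. Predict zero outside the cells, and clip all predictions to $[-1,1]$.

5. Let $\hat\eta$ be the fit with the smallest squared error on part five.

Ties are broken by a fixed rule. The procedure uses only $m$ and $s$.

Steps 1 and 2 examine $O(d^{m+1})$ sets, each on a grid of $O(n^{m+1})$ points. There are $O(d^m)$ unions in step 3, and each is handled through an $n\times n$ Gram matrix. We count an eigendecomposition of such a matrix as $O(n^3)$ operations. The total is then $O(d^{m+1}n^b)$, where $b$ depends only on $m$ and $s$.

Step 1 is a rank version of the covariance thresholding of Bickel and Levina (2008). Clustering variables before selection is also familiar in linear models; see Bühlmann, Rütimann, van de Geer and Zhang (2013). The new point is that step 2 leaves at most $m$ clusters that matter.

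## 4 Results on Removal and Prediction

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\mathbb M,A,s,\beta$. They never depend on $n,d,|S|$ or $\sigma$. We write $\bar X=X_S-\mathbb EX_S$ and $\Sigma_S=\mathrm{Var}(X_S)$. For a map $F$ on $\mathbb M$, $\mathrm{diam}\,F$ is the diameter of its image. Our assumptions give

$$\mathbb E|\bar X|^4\le C,\qquad ct^m\le\mathbb P\{\rho(U,u)\le t\}\le Ct^m\quad(0<t\le\mathrm{diam}\,\mathbb M). \tag{4.1}$$

The first theorem concerns steps 1 and 2, which do not use the responses. Its proof divides the blocks into those that vary appreciably along the manifold and those that do not. The former fall into at most $m$ clusters. The latter may be very numerous, but are negligible even when taken together.

**THEOREM 4.1.** *Assume (2.1), a), c) and e), and let $T$ be $A$-Lipschitz. For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,\mathbb M,A$, with the following property. If $\sigma\le1/C_\epsilon$ and $n\ge C_\epsilon\log d$, then with probability at least $1-C_\epsilon/n$,*

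*(i) every cluster is contained in $S$ or in $S^c$;*

*(ii) some union $\hat S\subset S$ of at most $m$ clusters satisfies $\mathrm{diam}\,T_{S\setminus\hat S}\le\epsilon$.*

We need two lemmas.

**LEMMA 4.1.** *For every orthogonal projection $P$ of $\mathbb R^S$,*

$$(\mathrm{diam}\,PT)^{m+1}\le C\big(\sigma+\sup\{\mathbb E|a^T\bar X|:\ Pa=a,\ |a|\le1\}\big).$$

PROOF. Let $\omega=\mathrm{diam}\,PT>0$, and let $a$ be the direction of a longest chord of $PT(\mathbb M)$. The function $\varphi=a^TT-a^T\mathbb EX_S$ is $A$-Lipschitz and has oscillation $\omega$. Hence $|\varphi|\ge\omega/4$ on some ball of radius $\omega/(4A)$, and $\mathbb E|\varphi(U)|\ge c\,\omega^{m+1}$ by (4.1). Finally, $\varphi(U)=a^T\bar X-a^T\xi$ and $\mathbb E|a^T\xi|\le\sigma$. □

The next lemma is a quantitative form of an old observation, that independent continuous functions must fill space; see Holbrook (1981).

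**LEMMA 4.2.** *For every $\omega>0$ there is $\delta>0$, depending only on $\omega,\mathbb M,A$, with the following property. Let $\varphi_0,\dots,\varphi_m$ be $A$-Lipschitz functions on $\mathbb M$, each with oscillation at least $\omega$. Let $W_j=\varphi_j(U)+\zeta_j$, where $\mathbb E\zeta_j^2\le\delta^2$. Then $\|\kappa_J\|_\infty\ge\delta$ for some $J\subset\{0,\dots,m\}$ with $|J|\ge2$.*

PROOF. Constants in this proof may depend on $\omega$. Translate so that $\min\varphi_j=-\omega/3$. The sets $\{\varphi_j\le0\}$ and $\{\varphi_j\ge\omega/3\}$ then each contain a ball of radius $\omega/(3A)$.

Take an interval $I\subset[0,\omega/3]$, and let $\psi$ be $\varphi_j$ clipped to $I$. It equals the two endpoints of $I$ on those two balls. Since $\mathbb M$ is connected, the $L^1$ Poincaré inequality applies. With $\bar\psi$ the mean of $\psi$, it gives

$$c|I|\le\int|\psi-\bar\psi|\le C\int|\nabla\psi|\le C\,\mathbb P\{\varphi_j(U)\in I\}.$$

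So the law of $\varphi_j(U)$ dominates a fixed multiple of Lebesgue measure on $[0,\omega/3]$.

Let $(\varphi_j^*,\zeta_j^*)$, $0\le j\le m$, be independent pairs, each distributed as the corresponding $(\varphi_j(U),\zeta_j)$. Put $W^*=\varphi^*+\zeta^*$. The law of $\varphi^*$ dominates $4\alpha$ times the uniform distribution on the cube $[0,\omega/3]^{m+1}$, for a constant $\alpha>0$.

Divide $\mathbb R^{m+1}$ into half-open boxes of side $\ell\le1$. Let $G$ be the union of the boxes that come within $\ell$ of $\varphi(\mathbb M)$. As $\varphi$ is Lipschitz, there are at most $C\ell^{-m}$ such boxes, and the $\ell$-neighborhood of $G$ has volume at most $C\ell$. Fix $\ell$ so that this is at most half the volume of the cube. Then $\varphi^*$ is farther than $\ell$ from $G$ with probability at least $2\alpha$.

If $(m+1)\delta^2/\ell^2\le\alpha/2$, Markov's inequality yields

$$\mathbb P(W\in G)\ge1-\alpha/2,\qquad\mathbb P(W^*\in G)\le1-3\alpha/2.$$

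The two laws therefore differ by at least $c\alpha\ell^m$ on some box. Their distribution functions differ by at least $2^{-m-1}c\alpha\ell^m$ at one of its corners. By (3.1), that difference is at most $C\max_{|J|\ge2}\|\kappa_J\|_\infty$. The lemma follows on taking $\delta$ small enough. □

PROOF OF THEOREM 4.1. We work on the event that (3.2) holds in step 1 and, conditionally on part one, in step 2. A cumulant involving variables from both $S$ and $S^c$ is zero, so its estimate does not exceed $\lambda$. Apply this first to the $X_j$ and then to the $W_B$ to obtain (i).

Let $\Delta$ be the operator norm of $\hat\Sigma_S-\Sigma_S$. Bounding it by the Frobenius norm gives

$$\mathbb E\Delta^2\le C\,\mathbb E|\bar X|^4/n\le C/n. \tag{4.2}$$

Thus $\Delta$ is below any prescribed constant, except with probability $O(1/n)$. The same bound then holds for all principal submatrices.

Let $\epsilon_1>0$ be a constant, to be chosen at the end. Call a block $B\subset S$ *heavy* if $\mathrm{diam}\,T_B\ge\epsilon_1$, and *light* otherwise.

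*Heavy blocks.* By Lemma 4.1, a heavy block supports a unit vector $a$ such that $a^TX$ has standard deviation at least $c\epsilon_1^{m+1}-\sigma$. Given part one, $\mathrm{Var}(W_B)\ge\mathrm{Var}(a^TX)-2\Delta$. If $\sigma$ and $\Delta$ are small in terms of $\epsilon_1$, it follows that $a_B^TT_B(U)$ has standard deviation at least $\omega=c'\epsilon_1^{m+1}$. So $a_B^TT_B$ has oscillation at least $\omega$.

Take $\delta$ from Lemma 4.2, and suppose $\sigma\le\delta$ and $2\lambda<\delta$. Among any $m+1$ heavy blocks, at least two are then joined in step 2. Hence at most $m$ clusters contain heavy blocks. Let $\hat S$ be their union.

*Light blocks.* Let $a$ be a unit vector supported on $S\setminus\hat S$, which is a union of light blocks. Let $\nu_j$ be the standard deviation of $X_j$, and put $w_B=\sum_{j\in B}|a_j|\nu_j$. By Cauchy–Schwarz and (4.1), $\sum_Bw_B\le C$.

Fix $\theta,L>0$. At most $C/\theta$ blocks have $w_B\ge\theta$. Being light, each contributes at most $\epsilon_1+\sigma$ to $\mathbb E|a^T\bar X|$.

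For $j$ in the remaining blocks, let $V_j$ be $\bar X_j$ clipped to $[-L\nu_j,L\nu_j]$. Then

$$|\mathbb EV_j|\le\mathbb E|\bar X_j-V_j|\le\nu_j/L,\qquad\mathrm{Var}(V_j)\le\nu_j^2 .$$

If $j$ and $l$ lie in different blocks, then $\|\kappa_{\{j,l\}}\|_\infty\le2\lambda$. Hoeffding's identity expresses $\mathrm{Cov}(V_j,V_l)$ as the integral of $\kappa_{\{j,l\}}$ over a rectangle of area $4L^2\nu_j\nu_l$. Summing over the remaining blocks,

$$\mathrm{Var}\Big(\sum_ja_jV_j\Big)\le\sum_Bw_B^2+8L^2\lambda\Big(\sum_Bw_B\Big)^2\le C(\theta+L^2\lambda).$$

Altogether,

$$\mathbb E|a^T\bar X|\le C\Big\{\frac{\epsilon_1+\sigma}{\theta}+\frac1L+\sqrt\theta+L\sqrt\lambda\Big\}.$$

Take $\theta=(\epsilon_1+\sigma)^{2/3}$ and $L=\lambda^{-1/4}$. Lemma 4.1 gives

$$(\mathrm{diam}\,T_{S\setminus\hat S})^{m+1}\le C\{(\epsilon_1+\sigma)^{1/3}+\lambda^{1/4}\},$$

with $C$ independent of $\epsilon_1$. Choose $\epsilon_1$ small in terms of $\epsilon$, and then $C_\epsilon$ large. This proves (ii). □

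DISCUSSION.

1. No variable is required to have a minimum strength, and we do not claim to recover $S$. Many relevant variables may be lost, but together they carry little of the geometry.

2. The order $m+1$ in Lemma 4.2 cannot be lowered. Let $U$ be uniform on the $m$-torus and put $b_j=(1,j,\dots,j^{m-1})$. Then any $m$ of the variables $\cos(2\pi b_j^TU)$, $j\ge1$, are independent.

Our main result is the following.

**THEOREM 4.2.** *Put*

$$r_n=\min\Big\{1,\ n^{-\frac{2s}{2s+m}}+\sigma^{2\min(s,1)}+\frac{\log d}{n}\Big\}.$$

*(i) The estimator of Section 3 takes $O(d^{m+1}n^b)$ operations and satisfies $\sup_{\mathcal P_\sigma}\mathbb ER(\hat\eta)\le Cr_n$.*

*(ii) If $d\ge2m+1$ and $A$ exceeds a constant depending on $\mathbb M,s,\beta$, then every estimator $\tilde\eta$ satisfies $\sup_{\mathcal P_\sigma}\mathbb ER(\tilde\eta)\ge cr_n$.*

DISCUSSION.

1. For $\sigma=0$, uniformly consistent prediction is possible exactly when $(\log d)/n\to0$. The restriction $|S|\ll\min(d,n)$ in the model of Bickel and Yan is not needed. The irrelevant variables do not affect the rate at all if $\log d\le n^{m/(2s+m)}$.

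2. In the factor model (2.2), the middle term is $k^{-\min(s,1)}$. With $A$ held fixed, the upper bound improves as the number of relevant variables grows.

3. The constants may be large, and we have not tried to control their growth in $m$ and $A$.

We next ask what remains without independence or a smooth manifold. For $s\le1$, let $\mathcal Q$ be the class of models $Y=\eta(X_S)+e$, for some $S$, in which:

- $X_S$ takes values in a set $M$ that is covered by at most $A\epsilon^{-m}$ balls of radius $\epsilon$ with centers in $M$, for every $\epsilon\in(0,1]$;
- $|\eta|\le1$ and $|\eta(x)-\eta(x')|\le|x-x'|^s$ on $M$;
- $\mathbb E(\exp(te)\mid X)\le\exp(t^2/2)$ for all real $t$.

The other covariates may depend on $X_S$ in any way. Here $R(f)=\mathbb E\{f(X)-\eta(X_S)\}^2$.

**THEOREM 4.3.** *Let $s\le1$. There are constants $A_0,d_0$, depending only on $m$ and $s$, such that for $A\ge A_0$ and $d\ge\max(n,d_0)$,*

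$$\inf_{\tilde\eta}\sup_{\mathcal Q}\mathbb ER(\tilde\eta)\asymp\min\Big\{1,\Big(\frac{\log d}{n}\Big)^{\frac{2s}{2s+m}}\Big\}.$$

*The implied constants depend only on $m,s,A$.*

DISCUSSION.

1. Again $|S|$ is absent. The proof shows that sparse data force an approximately sparse model: some $O(\epsilon^{-m})$ of the variables predict with risk $O(\epsilon^{2s})$.

2. The estimator is an exhaustive search. The lower bound uses a disconnected set, so it does not determine the rate for smooth connected manifolds with dependent irrelevant variables.

Our last result concerns computation. A *statistical query algorithm* with tolerance $\tau$ (Kearns, 1998) adaptively chooses functions $\phi(X,Y)$ with values in $[-1,1]$ and is told their expectations to within $\tau$. Say that it *succeeds* on a class if, for every model in the class and all admissible answers, its output has $R(f)<1/4$ with probability at least $1/2$.

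**THEOREM 4.4.** *Let $\sigma=0$.*

*(i) Let $\mathbb M=[0,1]^m$, and let $A$ be large in terms of $m,s,\beta$. Success on $\mathcal P_0$ requires at least $\tau^2\{\binom dm/2-1\}$ queries.*

*(ii) Let $\mathbb M$ be a circle, let $r$ be any positive integer, and let $A$ be large in terms of $r,s,\beta$. If condition e) is dropped, success requires at least $\tau^2\{\lfloor d/(2r)\rfloor^r/2-1\}$ queries.*

DISCUSSION. These bounds apply to a restricted model of computation. The exponent in (i) is within one of that in Theorem 4.2. Part (ii) shows what independence contributes: without it, even a smooth curve can force any power of $d$.

For the remaining proofs we need two known facts, whose short proofs we include. Part (i) below is due to Mourtada, Vaškevičius and Zhivotovskiy (2021), following Forster and Warmuth (2002). Part (ii) is the usual bound for validation. It also applies to $\mathcal Q$, with $\eta(X_S)$ in place of $g(U)$.

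**LEMMA 4.3.** *(i) Least squares on $n$ observations over a fixed linear space $\mathcal F$ of dimension $K$, clipped to $[-1,1]$, has expected risk at most $\inf_{\mathcal F}R+10K/n$.*

*(ii) Least squares on $n$ observations over $K$ fixed functions with values in $[-1,1]$ has expected risk at most $4\min R+16(\log K)/n$.*

PROOF. (i) Fit $n+1$ observations, and let $h_i\in[0,1]$ be the leverages, so that $\sum h_i\le K$. The $i$th residual is $1-h_i$ times the leave-one-out residual.

Condition on all the $(U_l,X_l)$ and on all responses but $Y_i$. Let $q_i\le5$ be the conditional mean squared error of the clipped leave-one-out prediction of $Y_i$. Clipping does not increase this error, so $(1-h_i)^2q_i$ is at most the conditional mean square of the $i$th residual. Also $q_i\le(1-h_i)^2q_i+10h_i$.

Average over $i$ and take expectations. The mean squared residual has expectation at most $\inf_{\mathcal F}R+\mathbb Ee^2$, while $\mathbb Eq_i$ is the expected risk plus $\mathbb Ee^2$. This proves (i).

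(ii) Let $v=f(X)-g(U)$ and $\ell_f=\{f(X)-Y\}^2-e^2=v^2-2ev$. Since $|v|\le2$,

$$\mathbb E\exp(-\ell_f/4)\le\mathbb E\exp(-v^2/8)\le\exp\{-R(f)/16\}.$$

For the sample means $\bar\ell_f$, Jensen's inequality gives $\mathbb E\max_f\{R(f)/16-\bar\ell_f/4\}\le(\log K)/n$. The selected function minimizes $\bar\ell_f$, and $\mathbb E\min_f\bar\ell_f\le\min R$. □

We use Fano's inequality in the following form. Suppose $K\ge16$ laws of the sample are each within Kullback–Leibler divergence $(\log K)/4$ of a common law. Then any rule for identifying the true one errs with average probability at least $1/2$. If they share the law of $X$ and have orthogonal regression functions of squared norm $v$, the average risk is therefore at least $v/4$.

PROOF OF THEOREM 4.2. (i) The risk never exceeds 4. We may therefore assume that $\sigma$ and $(\log d)/n$ are below any given constants. We show that one candidate in step 4 attains the rate.

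*Projection preserves the manifold.* Let $\hat S$ be the set in Theorem 4.1. Let $\Pi$ be the projection in step 3 for $S'=\hat S$, regarded as a projection of $\mathbb R^S$. Since $\mathrm{tr}\,\Sigma_S\le C$, the eigenvalues of $\hat\Sigma_{\hat S}$ after the $D$th are at most $C/D+\Delta$. So every unit vector $a$ supported on $\hat S$ with $\Pi a=0$ has $\mathrm{Var}(a^TX)\le C/D+2\Delta$. By Lemma 4.1, the map $H=(I-\Pi)T$ satisfies

$$\mathrm{diam}\,H\le\epsilon+C\big(\sigma+D^{-1/2}+\Delta^{1/2}\big)^{1/(m+1)}. \tag{4.3}$$

The $C^\beta$ norm of $H$ is at most $A$. Take a step of small length $t$ along a coordinate axis of a chart, directed inward if $\mathbb M$ is the cube. Taylor's formula gives

$$t|\partial_iH(u)|\le\mathrm{diam}\,H+Ct^{\min(\beta,2)}.$$

Fix $t$ small, and then fix $\epsilon$ small and $D$ large. By (4.2), (4.3) and Theorem 4.1, with probability at least $1-C/n$ the derivative of $H$ has norm at most $1/(2A)$ everywhere. On this event, integration along shortest paths shows that $F=\Pi T$ satisfies

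$$|F(u)-F(u')|\ge\rho(u,u')/(2A). \tag{4.4}$$

Condition on parts one and two, and assume this event. Now $D$ is a constant, and

$$Z=F(U)+\zeta,\qquad\zeta=\Pi\xi,\qquad\mathbb E|\zeta|^2\le D\sigma^2 .$$

*Local polynomials.* For each $u_0$ there is a polynomial $Q_{u_0}$, of degree less than $s$ and with coefficients bounded by $C$, such that for all $u$,

$$\big|g(u)-Q_{u_0}\{F(u)-F(u_0)\}\big|\le C\rho(u,u_0)^s. \tag{4.5}$$

For $s\le1$, take the constant $g(u_0)$. For $s>1$, put $p=\lceil s\rceil-1$ and use a chart in which $u_0=0$. By (4.4), the derivative of $F$ at $0$ has a left inverse $\Lambda$ of bounded norm. Since $\beta\ge s$,

$$\Lambda\{F(u)-F(0)\}=P(u)+O(|u|^s),$$

where $P(u)$ is $u$ plus terms of degrees $2,\dots,p$. Solving degree by degree, we find a polynomial $Q$ of degree at most $p$, with bounded coefficients, such that $Q\circ P$ agrees with the Taylor polynomial of $g$ through degree $p$. Then $Q_{u_0}=Q\circ\Lambda$ satisfies (4.5) near $u_0$. Away from $u_0$, (4.5) follows from boundedness.

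*Approximation on the cells.* Let $F(u_i)$ be a point of $F(\mathbb M)$ nearest to the center $Z_i$. On cell $i$, define $f(z)=Q_{u_i}\{z-F(u_i)\}$ if $|Z_i-F(u_i)|\le1$, and $f=0$ otherwise. Put $f=0$ outside the cells. Then $|f|\le C$, and $f$ belongs to the linear space fitted in step 4.

For a new observation, let $Z_i$ be its nearest center and put $\Gamma=|\zeta|+|Z-Z_i|$. We have $|Z_i-F(u_i)|\le|Z_i-F(U)|\le\Gamma$, so $\rho(U,u_i)\le4A\Gamma$ by (4.4). Using (4.5) when $\Gamma\le1$, and boundedness otherwise, we obtain

$$|f(Z)-g(U)|\le C\{\min(\Gamma,1)^s+|\zeta|\}. \tag{4.6}$$

Write the centers as $Z_l=F(U_l)+\zeta_l$, and let $U_*$ be the $U_l$ nearest to $U$, with noise $\zeta_*$. Then

$$\Gamma\le A\rho(U,U_*)+2|\zeta|+|\zeta_*|.$$

By (4.1), $\mathbb P\{\rho(U,U_*)>t\}\le\exp(-cNt^m)$, and so $\mathbb E\rho(U,U_*)^{2s}\le CN^{-2s/m}$. Again by (4.1),

$$\mathbb P(U_*=U_l\mid U_l=u,\zeta_l)\le\mathbb E\exp\{-c(N-1)\rho(U,u)^m\}\le C/N.$$

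Summing over $l$ shows that the law of $\zeta_*$ is at most $C$ times that of $\zeta$. Moreover, $\mathbb E\min(|\zeta|,1)^{2s}\le(D\sigma^2)^{\min(s,1)}$. Thus (4.6) gives

$$\mathbb ER(f)\le C\{N^{-2s/m}+\sigma^{2\min(s,1)}\}.$$

*Fitting and selection.* The space in step 4 has dimension at most $CN$. By Lemma 4.3(i), this candidate has expected risk at most $C\{n^{-2s/(2s+m)}+\sigma^{2\min(s,1)}\}$. There are at most $n(d+1)^m$ candidates. By Lemma 4.3(ii), step 5 multiplies the bound by 4 and adds $C\log(nd)/n$. The exceptional event adds $C/n$. Since $(\log n)/n\le Cn^{-2s/(2s+m)}$, part (i) follows.

(ii) Fix a smooth embedding $T_0:\mathbb M\to\mathbb R^{2m+1}$. Let $U$ be uniform and $e$ standard Gaussian, and set unused covariates to zero. We treat the three terms separately.

With $X_S=T_0(U)$, the term $n^{-2s/(2s+m)}$ is the lower bound of Stone (1982), applied to functions supported in one chart.

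For the second term, divide a fixed cube in a chart into cells of side $h$, where $h$ is of order $\sigma$ with a small constant. When $U$ falls in a cell, let $X_S$ be the image of its center under $T_0$. Otherwise let $X_S=T_0(U)$. Then $|\xi|\le\sigma$. On the cube, take $g(u)=cu_1$ if $s\ge1$ and $g(u)=ch^s\sin(2\pi u_1/h)$ if $s<1$, with a smooth cutoff outside. Every predictor has risk at least $\mathbb E\,\mathrm{Var}\{g(U)\mid X\}\ge c\sigma^{2\min(s,1)}$.

For the third term, let $X$ consist of $K=\lfloor d/(2m+1)\rfloor$ independent copies $T_0(U^{(j)})$. Fix a smooth nonzero $g_0$ with mean zero. In model $j$, let $Y=\theta g_0(U^{(j)})+e$, where $\theta^2=c\min\{1,(\log K)/n\}$. These models lie in $\mathcal P_0$ and have orthogonal regression functions. Their divergences from the model $Y=e$ are at most $Cn\theta^2$. For $K\ge16$, Fano's inequality gives risk at least $c\theta^2$. For $K<16$, the first term already dominates $(\log d)/n$. □

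PROOF OF THEOREM 4.3. We use a theorem of de Carli Silva, Harvey and Sato (2016), which extends that of Batson, Spielman and Srivastava (2012). Given finitely many positive semidefinite $K\times K$ matrices $B_j$, there are weights $y_j\ge0$, at most $CK$ of them nonzero, such that

$$\sum_jB_j\preceq\sum_jy_jB_j\preceq2\sum_jB_j.$$

Here $C$ is an absolute constant.

*Upper bound.* We may assume $\epsilon=\{(\log d)/n\}^{1/(2s+m)}\le1$. Partition $M$ into $N\le A\epsilon^{-m}$ cells, the $i$th lying within $\epsilon$ of a point $z_i\in M$. Let $z(X)$ be the point attached to the cell of $X_S$. For $j\in S$, put

$$v_j=(z_{1j},\dots,z_{Nj})^T,\qquad c_j=\mathbb E\{X_j-z(X)_j\}^2 .$$

Apply the quoted theorem to the block diagonal matrices $B_j=v_jv_j^T\oplus c_j\oplus1$. Set $w_j=\lceil y_j\rceil$ on $S$ and $w_j=0$ elsewhere. The $w_j$ are integers not exceeding $2d$, and at most $CN$ are nonzero. Writing $|x|_w^2=\sum w_jx_j^2$, we have

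$$|z_i-z_l|_w\ge|z_i-z_l|,\qquad\mathbb E|X-z(X)|_w^2\le3\epsilon^2. \tag{4.7}$$

For each cell visited by part one of the sample, let $x_l$ be the first observation in it. Let $b_l$ be $\min\{1,\eta(z_l)+|x_l-z_l|_w^s\}$, rounded up to a multiple of $1/n$. Define

$$f(x)=\min\Big\{1,\ \min_l\big(b_l+|x-x_l|_w^s\big)\Big\}. \tag{4.8}$$

Suppose $X_S$ lies in cell $i$. The triangle inequality for $|\cdot|_w^s$ and (4.7) give, for every $l$,

$$\eta(z_l)+|x_l-z_l|_w^s+|X-x_l|_w^s\ge\eta(z_l)+|z_i-z_l|^s-|X-z_i|_w^s\ge\eta(z_i)-|X-z_i|_w^s .$$

Hence $f(X)\ge\eta(z_i)-|X-z_i|_w^s$. If cell $i$ was visited, taking $l=i$ gives

$$f(X)\le\eta(z_i)+|X-z_i|_w^s+2|x_i-z_i|_w^s+1/n .$$

Given that cell $i$ was visited, $x_i$ has the law of $X$ conditioned on that cell. The unvisited cells have expected total probability at most $N/n$. Also $|\eta(X_S)-\eta(z_i)|\le\epsilon^s$. By (4.7) and Jensen's inequality, $\mathbb ER(f)\le C(\epsilon^{2s}+N/n)$.

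Now consider all functions of the form (4.8) built from at most $CA\epsilon^{-m}$ nonzero integer weights bounded by $2d$, at most $A\epsilon^{-m}$ points of part one, and values $b_l\in[-1,1]\cap n^{-1}\mathbb Z$. This family can be listed from the data. As $d\ge n$, the logarithm of its size is at most $C\epsilon^{-m}\log d$. By Lemma 4.3(ii), least squares over it on part two has expected risk at most

$$C\{\epsilon^{2s}+\epsilon^{-m}(\log d)/n\}\le C\epsilon^{2s}.$$

*Lower bound.* Let $q=\lceil C_1\max(1,n/\log d)^{1/(2s+m)}\rceil$, $\epsilon=1/q$ and $N=q^m$. Let the first $m$ covariates be uniform on a grid of $N$ points with spacing $\epsilon$. To each grid point attach $K=\lfloor(d-m)/N\rfloor$ further covariates. They are zero unless that point is drawn, and are then independent and uniform on $\{-\epsilon,\epsilon\}$.

Let $S$ contain the first $m$ covariates and one covariate from each group, chosen uniformly and independently. Let $\eta$ be $\epsilon^s/2$ times the sign of the chosen covariate in the active group, and let $e$ be standard Gaussian. The support of $X_S$ has $2N$ points, each within $\epsilon$ of the grid and at least $\epsilon$ from the others. So the model is in $\mathcal Q$ for $A\ge A_0$.

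Fix the choices in all groups but one. Each of the $K$ remaining models has divergence $5n\epsilon^{2s}/(8N)$ from the model in which $\eta$ vanishes at that grid point. For $d\ge\max(n,d_0)$ we have $\log K\ge s(\log d)/(2s+m)$. If $C_1$ is large, Fano's inequality applies, and this grid point contributes at least $c\epsilon^{2s}/N$ to the average risk. Summing over the grid gives $c\epsilon^{2s}$. □

PROOF OF THEOREM 4.4. We use the orthogonality argument of Blum et al. (1994). Fix a law for $X$, and suppose $g_1,\dots,g_K$ are orthogonal, with $|g_i|\le1$ and $\mathbb Eg_i^2=1/2$. Under $\mathbb P_0$, let $Y$ be a fair sign independent of $X$. Let $\mathbb P_i$ have density $1+yg_i(x)$ with respect to $\mathbb P_0$, so that its regression function is $g_i$.

By Bessel's inequality, $\sum_i(\mathbb E_i\phi-\mathbb E_0\phi)^2\le1$ for every query $\phi$. Thus $\mathbb E_0\phi$ is an admissible answer for all but $\tau^{-2}$ indices. Give this answer whenever it is admissible.

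Fix the randomness of an algorithm making $q$ queries. It returns the same function for all but $q\tau^{-2}$ indices. That function has risk below $1/4$ for at most one index, since the $g_i$ are at mutual distance one. Averaging over the randomness, success requires $K/2\le q\tau^{-2}+1$.

For (i), let $X$ be uniform on $[0,1]^d$. Use the functions $\cos(2\pi\sum_{j\in S}X_j)$ with $|S|=m$.

For (ii), take distinct primes $p_1,\dots,p_r$, and let $\Phi$ be uniform on $\mathbb R/\mathbb Z$. Given $\Phi$, let $\Theta_{ij}$, for $i\le r$ and $j\le\lfloor d/(2r)\rfloor$, be independent and uniform on the $p_i$ solutions of $p_i\theta=\Phi$. The covariates are the cosines and sines of the $2\pi\Theta_{ij}$, padded with zeros.

A model selects one index $j_i$ for each $i$, and has regression function $\cos(2\pi\sum_i\Theta_{ij_i})$. For two different selections, some $\Theta_{ij}$ occurs in just one of the sums. Its cosine and sine have mean zero given $\Phi$ and all the other angles. So the two functions are orthogonal.

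It remains to check that the selected covariates lie on a circle. Put $P=\prod_ip_i$ and $P_i=P/p_i$. The map $u\mapsto(P_1u,\dots,P_ru)$ is injective on $\mathbb R/\mathbb Z$, because the $P_i$ have no common factor. It therefore carries the $P$ solutions of $Pu=\Phi$ onto the $P$ possible values of $(\Theta_{ij_i})_{i\le r}$. Hence $\Theta_{ij_i}=P_iU$ with $U$ uniform.

The selected covariates are thus a fixed smooth embedding of $U$. The regression function is $\cos(2\pi U\sum_iP_i)$, which has second moment $1/2$. Conditions a)–d) hold once $A$ is large in terms of $r,s,\beta$, and $K=\lfloor d/(2r)\rfloor^r$. □
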